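\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{nott}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Drift estimation under an unknown Gaussian noise]{Minimax drift estimation for an Ornstein-Uhlenbeck process driven by an unknown general Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhou, and later Chen, Gu and Li, estimated the drift $\theta$ of an Ornstein-Uhlenbeck process whose Gaussian noise differs from fractional Brownian motion by a term of size at most $M(ts)^{H-1}$ in the mixed derivative of its covariance. We regard this term as a nuisance parameter and ask how much observation time is lost by not knowing it. Write the mean square error from observations on $[0,T]$ as $\frac{2\theta}{T}(1+D_T/T)$. We prove that the minimax value of $D_T$ has the exact order $(\log T)^{(4-4H)/(3-4H)}$ for $H\in(0,\frac12]$ and $T^{4H-2}$ for $H\in(\frac12,1)$. For $H<\frac34$ we give explicit estimators that attain the efficient variance $2\theta$, with Berry-Ess\'een bounds uniform over the class. For $H>\frac34$ no estimator converges faster than $T^{2H-2}$ for every noise in the class.
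\end{abstract}
\maketitle

\section{Introduction}

The papers \cite{CZ,CGL} study the estimation of $\theta>0$ from one continuously observed trajectory of
\begin{equation}\label{ou}
\mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}G_t,\qquad X_0=0,\quad t\in[0,T].
\end{equation}
Here $(G_t)_{t\ge0}$ is a continuous centered Gaussian process that is close to the fractional Brownian motion $B^H$ in the following sense.

\begin{hyp}\label{hyp}
For given $H\in(0,1)$ and $M>0$, the covariance of $G$ has the form
\[
R(t,s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big)+\int_0^t\!\!\int_0^s\Psi(u,v)\dif v\dif u,
\qquad |\Psi(u,v)|\le M(uv)^{H-1}.
\]
\end{hyp}

We write $\cG$ for the class of such noises. Hypothesis~\ref{hyp} is the integrated form of \cite[Hypothesis 1.2]{CGL}, with $H=\frac12$ allowed. The noises used in our lower bounds have a continuous $\Psi$, so the results hold for either form. For $M$ large enough, $\cG$ contains the four examples of \cite{CGL}: the fractional, sub-fractional, generalized sub-fractional and (suitably normalized) bi-fractional Brownian motions.

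Two estimators have been analysed under this hypothesis. One is the moment estimator
\[
\tilde\theta_T=\Big(\frac{1}{H\Gamma(2H)T}\int_0^TX_t^2\dif t\Big)^{-1/(2H)}.
\]
The other is a least squares expression that contains a Skorohod integral and is not a statistic \cite[Section 2.3]{CL}. Asymptotic normality and Berry-Ess\'een bounds were obtained for $H\in(\frac12,\frac34)$ in \cite{CZ} and for $H\in(0,\frac38)$ in \cite{CGL}. Chen and Li \cite{CL} then reached the rate $T^{-1/2}$ for all $H<\frac12$. Discrete observations are treated in \cite{TL}. When $G=B^H$, the maximum likelihood estimator has the limiting variance $2\theta$ for every $H$, and this variance is optimal \cite{KLB,BK,LNT,CT}. The limiting variance of $\tilde\theta_T$ found in \cite{HNZ,CGL} equals $8\theta/\pi$ at $H=\frac14$ and tends to $\pi^2\theta/2$ as $H\to0$.

The moment estimator can be computed without knowing $\Psi$, whereas the likelihood cannot. This suggests a question that, as far as we know, has not been considered: \emph{what is the unavoidable cost of not knowing $\Psi$?} Fix $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. For an estimator $\hat\theta$, that is, a measurable function of $(X_t)_{t\le T}$, put
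\[
D_T(\hat\theta;\theta,G)=\frac{T^2}{2\theta}\,\E_{\theta,G}(\hat\theta-\theta)^2-T .
\]
If $D_T=o(T)$, the mean square error is about $2\theta/(T-D_T)$. Thus $D_T$ measures lost observation time, like the deficiency of Hodges and Lehmann \cite{HL}.

To define our estimators, let $\alpha=\frac12-H$, $c_H=\sqrt{\Gamma(2H+1)\sin\pi H}$ and
\begin{equation}\label{Y}
Y_t=\frac{1}{c_H\Gamma(1+\alpha)}\frac{\mathrm{d}}{\mathrm{d}t}\int_0^t(t-u)^{\alpha}X_u\dif u .
\end{equation}
For $H\ge\frac12$ we take $\theta_T^*=T\big/\big(2+2\int_0^TY_t^2\dif t\big)$. For $H<\frac12$ we choose a grid $0<t_0<\dots<t_n=T$, denote by $\bar Y_j$ the average of $Y$ over $J_j=(t_{j-1},t_j]$, and take
\begin{equation}\label{est}
\theta^*_T=\frac{\tau}{2(1+S)}-\frac{2n}{\tau},\qquad
S=\sum_{j=1}^n\int_{J_j}(Y_t-\bar Y_j)^2\dif t,\qquad \tau=T-t_0 .
\end{equation}
Two grids will be used:
\begin{align}
n&=\lceil T^{1/3}\rceil, & t_j&=T\Big(\frac{j+1}{n+1}\Big)^3;\label{cubic}\\
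n&=\big\lceil(\log T)^{\frac{4-4H}{3-4H}}\big\rceil, & t_j&=n\,(T/n)^{j/n}.\label{geo}
\end{align}
These estimators do not involve $\Psi$, $M$ or $\Theta$. They do involve $H$, which the trajectory determines \cite[Theorem 2.3]{CL}.

The first theorem shows that there is no cost at first order when $H<\frac34$.

\begin{thm}\label{thmBE}
Let $H\in(0,\frac34)$, and use the grid \eqref{cubic} if $H<\frac12$. Let $\Phi$ be the standard normal distribution function. For large $T$, uniformly in $\theta\in\Theta$ and $G\in\cG$,
\[
\sup_{z\in\R}\Big|\PP\Big(\sqrt{\tfrac{T}{2\theta}}\,(\theta_T^*-\theta)\le z\Big)-\Phi(z)\Big|
\le C\times\begin{cases}T^{-1/2},&H<\frac12,\\ T^{-1/2}\log T,&H=\frac12,\\ T^{2H-3/2},&H>\frac12.\end{cases}
\]
\end{thm}

The main result gives the exact order of the cost for every $H$.

\begin{thm}\label{thmMain}
Let $H\in(0,1)$, and use the grid \eqref{geo} if $H<\frac12$. Put
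\[
d_T=\begin{cases}(\log T)^{\frac{4-4H}{3-4H}},&H\in(0,\frac12],\\ T^{4H-2},&H\in(\frac12,1).\end{cases}
\]
Then, for large $T$,
\[
c\,d_T\le\inf_{\hat\theta}\sup_{\theta\in\Theta,\,G\in\cG}D_T(\hat\theta;\theta,G)
\le\sup_{\theta\in\Theta,\,G\in\cG}D_T(\theta_T^*;\theta,G)\le C\,d_T .
\]
\end{thm}

In particular, the risk $(2\theta+o(1))/T$ is attainable uniformly over $\cG$ if and only if $H<\frac34$, and it cannot be lowered. At $H=\frac34$ the minimax risk still has order $1/T$, but with a strictly larger constant. We do not determine the best constants $c$ and $C$.

For $H<\frac12$ the exponent of $\log T$ lies strictly between $\frac43$ and $2$. The next proposition shows that the loss is of smaller order when the noise is one of the usual examples and is known.

\begin{prop}\label{known}
Let $H<\frac12$, and let $G\in\cG$ have $\Psi(t,s)=(ts)^{H-1}\psi(\log(t/s))$ with $\psi\in L^2(\R)$. Then some estimator $\hat\theta$, depending on $G$, satisfies $\sup_{\theta\in\Theta}D_T(\hat\theta;\theta,G)\le C_G\log T$ for large $T$.
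\end{prop}

In each of the four examples $\Psi$ has this form and $\psi$ decays exponentially.

For $H>\frac12$, nearby values of the drift cannot be distinguished at all. This also gives a lower bound in which the noise does not vary with $T$.

\begin{thm}\label{thmBar}
Let $H\in(\frac12,1)$. There is $c>0$ with the following properties.
\begin{enumerate}
\item For every $T\ge1$ there are pairs $(\theta,G)$ and $(\theta',G')$ in $\Theta\times\cG$, with $\theta'-\theta\ge2cT^{2H-2}$, under which $(X_t)_{t\le T}$ has the same law.
\item For every family of estimators $(\hat\theta_T)$ there is a single pair $(\theta,G)\in\Theta\times\cG$ with
\[
\limsup_{T\to\infty}\PP_{\theta,G}\big(|\hat\theta_T-\theta|\ge cT^{2H-2}\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{thm}

\begin{remark}
By (2), when $H>\frac34$ no estimator is $\sqrt T$-consistent for every member of $\cG$, although one exists for $B^H$. When $H\in(\frac12,\frac34)$, the rate $T^{2H-3/2}$ of Theorem~\ref{thmBE} is also the rate obtained for $\tilde\theta_T$ in \cite[Theorem 1.4]{CZ}. No estimator whose limiting variance is a bounded function of $\theta$ can improve it uniformly over $\Theta\times\cG$. Indeed, the event $\{\hat\theta\le\theta'\}$ has the same probability under the two pairs in (1), while its two normal approximations differ by at least a constant times $T^{2H-3/2}$.
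\end{remark}

The exponent in Theorem~\ref{thmMain} arises as follows. For $H<\frac12$ the map \eqref{Y} is a fractional integral, which gives the contribution of $\Psi$ a H\"older regularity of order $\alpha$. Removing $n$ block averages on a geometric grid costs about $n$ units of time and leaves a bias of order $n(n^{-1}\log T)^{2-2H}$ in $S$. The grid \eqref{geo} balances $n$ against the square of this bias. For the lower bound, we show that $\cG$ allows the variances of $n$ such block components to be raised by a fraction of order $n^{-1/2}$. This destroys a fixed share of the information they carry.

Several ingredients come from earlier work. Fractional integration is the usual route to the likelihood when $G=B^H$ \cite{KLB}, and the unweighted integral \eqref{Y} occurs as an approximation in \cite{CT}. The bound \eqref{key} below is a version of the inner product comparison in \cite{CZ,CGL}. Discarding low frequencies to resist contamination is a known device in time series \cite{MH}. Second-order minimax theory with a functional nuisance parameter was developed for regression and white noise models in \cite{GH,DGT}. Our lower bound for $H\le\frac34$ uses the van Trees method \cite{GL}.

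Below, $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $H$, $M$ and $\Theta$, and $T$ is large. The same convention applies to $O(\cdot)$ and $\asymp$.

\section{Preliminary}

For $a>0$ let $I^af(t)=\Gamma(a)^{-1}\int_0^t(t-u)^{a-1}f(u)\dif u$, and for $-1<a\le0$ let $I^af=(I^{1+a}f)'$. Thus $Y=c_H^{-1}I^\alpha X$. Suppose that $f(0)=0$ and that $f$ is locally H\"older of every order less than $H$. Then $I^\alpha f$ is continuous and vanishes at $0$. For $\alpha<0$ this follows from Marchaud's formula \cite[Section 13]{SKM}, since $-\alpha<H$. Moreover $I^1I^\alpha f=I^\alpha I^1f=I^{1+\alpha}f$, so $I^\alpha f$ on $[0,T]$ determines $f$ on $[0,T]$. Hypothesis~\ref{hyp} gives $\E(G_t-G_s)^2\le C|t-s|^{2H}$, so these facts apply to the paths of $G$ and $X$. In particular,
\begin{equation}\label{Yeq}
Y+\theta I^1Y=c_H^{-1}I^\alpha G .
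\end{equation}

The Mandelbrot-Van Ness representation \cite[Theorem 1.3.1]{Mi} writes $B^H=B^0+B^1$, where $W$ is a two-sided Brownian motion and
\[
B^0_t=\frac{c_H}{\Gamma(1-\alpha)}\int_0^t(t-u)^{-\alpha}\dif W_u,\qquad
B^1_t=\frac{c_H}{\Gamma(1-\alpha)}\int_{-\infty}^0\big[(t-u)^{-\alpha}-(-u)^{-\alpha}\big]\dif W_u .
\]
The two terms are independent, so both have the H\"older property above. The stochastic Fubini theorem gives $I^{1+\alpha}B^0=c_HI^1W$, that is,
\begin{equation}\label{white}
c_H^{-1}I^\alpha B^0=W .
\end{equation}
The covariance of $B^1$ is $\int_0^t\int_0^s\Psi_1$, where, by the Cauchy-Schwarz inequality,
\begin{equation}\label{psi1}
0\le\Psi_1(t,s)=\frac{c_H^2\alpha^2}{\Gamma(1-\alpha)^2}\int_0^\infty\big((t+r)(s+r)\big)^{H-\frac32}\dif r\le C(ts)^{H-1}.
\end{equation}

\begin{nott}
As in \cite{CGL}, let $\mu(f)=\int_0^\infty f(u)u^{H-1}\dif u$. Define the bilinear form
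\[
\langle f,g\rangle_*=c_H^{-2}\int_0^\infty\!\!\int_0^\infty f(u)g(v)(\Psi+\Psi_1)(u,v)\dif u\dif v .
\]
Hypothesis~\ref{hyp} and \eqref{psi1} give
\begin{equation}\label{key}
|\langle f,g\rangle_*|\le C\mu(|f|)\mu(|g|).
\end{equation}
Let $e_\theta(u)=e^{-\theta u}$, $k=I^\alpha e_\theta$ and $k^t(u)=k(t-u)\mathbf 1_{(0,t)}(u)$. When $H<\frac12$, let $p^t(u)=\Gamma(\alpha)^{-1}(t-u)^{\alpha-1}\mathbf 1_{(0,t)}(u)$. Finally, put
\[
w(t)=(1+t)^{\max(H,\frac12)-1},\qquad
\Lambda_T=\begin{cases}\log T,&H\le\frac12,\\ T^{2H-1},&H>\frac12,\end{cases}
\]
so that $\int_0^Tw^2\asymp\Lambda_T$. Kernels are identified with operators on $L^2[0,T]$, and $\|\cdot\|_{\HS}$ is the Hilbert-Schmidt norm.
\end{nott}

\begin{prop}\label{cov}
For $G\in\cG$ we have $\E[Y_tY_s]=K(t,s)+\Delta(t,s)$ for all $t,s>0$, where
\[
K(t,s)=\frac{e^{-\theta|t-s|}-e^{-\theta(t+s)}}{2\theta},\qquad
\Delta(t,s)=\langle k^t,k^s\rangle_*,\qquad |\Delta(t,s)|\le Cw(t)w(s).
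\]
\end{prop}

\begin{proof}
Solving \eqref{Yeq} gives $I^1Y=c_H^{-1}e_\theta*I^\alpha G=c_H^{-1}k*G$, where $*$ is convolution on $[0,\infty)$. Hence the covariance of $I^1Y$ is $c_H^{-2}(k\otimes k)*R$. Write $R=R^0+(I^1\otimes I^1)(\Psi+\Psi_1)$, with $R^0$ the covariance of $B^0$. If $G$ is replaced by $B^0$, then \eqref{Yeq} and \eqref{white} make $Y$ the classical Ornstein-Uhlenbeck process, whose covariance is $K$. So $R^0$ contributes $(I^1\otimes I^1)K$. Since convolutions commute, the other term contributes $(I^1\otimes I^1)\Delta$. This proves the identity almost everywhere. By \eqref{key} and Lemma~\ref{ker1}, $\Delta$ is continuous and obeys the stated bound. The other two kernels are continuous as well, so the identity holds everywhere.
\end{proof}

Note that $K\ge0$ pointwise and that its operator norm is at most $\theta^{-2}$. The next proposition reduces all our upper bounds to three estimates on a covariance operator.

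\begin{prop}\label{quad}
Let $S$ be the squared norm of a centered Gaussian element of a Hilbert space, with covariance operator $A$. Let $\theta\in\Theta$, $0\le T-\tau\le\sqrt T$, $|\nu|\le\sqrt T$ and $1\le\beta\le T^{1-c}$. Assume that
\begin{equation}\label{three}
\Big|\tr A-\frac{\tau}{2\theta}+\frac{\nu}{\theta^2}\Big|\le C\beta,\qquad
\Big|\tr A^2-\frac{\tau}{4\theta^3}\Big|\le C(|\nu|+\beta^2),\qquad \|A\|\le C\beta .
\end{equation}
Then $\bar\theta=\frac{\tau}{2(1+S)}-\frac{2\nu}{\tau}$ satisfies
\begin{gather}
\Big|\frac{T^2}{2\theta}\E(\bar\theta-\theta)^2-T\Big|\le C\,(T-\tau+|\nu|+\beta^2),\label{risk}\\
\sup_{z\in\R}\Big|\PP\Big(\sqrt{\tfrac{T}{2\theta}}(\bar\theta-\theta)\le z\Big)-\Phi(z)\Big|\le\frac{C\beta}{\sqrt T}.\label{kol}
\end{gather}
\end{prop}

\begin{proof}
Put $\epsilon=2\theta(1+S)/\tau-1$, $m=\E\epsilon$ and $\xi=\epsilon-m$. Then $\xi=\frac{2\theta}{\tau}\sum_ia_i(\zeta_i^2-1)$, where the $a_i$ are the eigenvalues of $A$ and the $\zeta_i$ are independent standard normal variables. Since $\bar\theta=\theta/(1+\epsilon)-2\nu/\tau$,
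\begin{equation}\label{expand}
\bar\theta-\theta=-\theta\xi+\theta r+b,\qquad r=\frac{\epsilon^2}{1+\epsilon},\qquad b=-\theta m-\frac{2\nu}{\tau}.
\end{equation}
By \eqref{three}, $|b|\le C\beta/T$, $|m|\le C(|\nu|+\beta)/T$ and
\begin{equation}\label{var}
\theta^2\E\xi^2=\frac{8\theta^4}{\tau^2}\tr A^2=\frac{2\theta}{T}+O\Big(\frac{T-\tau+|\nu|+\beta^2}{T^2}\Big).
\end{equation}

Let $\sigma=T^{-1/2}+\beta/T$. In the second Wiener chaos, $\|\xi\|_q\le(q-1)\|\xi\|_2$ for $q\ge2$ \cite{NP}. Hence $\|\xi\|_q+\|\epsilon\|_q\le C_q\sigma$, and $\PP(|\epsilon|>\frac12)$ decays faster than any power of $T$. As $1+\epsilon\ge2\theta/T$, it follows that $\|(1+\epsilon)^{-1}\|_q\le C_q$. Therefore
\[
\E r^2\le C\sigma^4\le C\beta^2/T^2 .
\]
Also $\E\xi^3=8(2\theta/\tau)^3\tr A^3\le C\beta\sigma^2/T$, because $\tr A^3\le\|A\|\tr A^2$. Consequently
\[
|\E\xi r|=\Big|\E\xi^3+2m\E\xi^2-\E\frac{\xi\epsilon^3}{1+\epsilon}\Big|
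\le C\Big(\frac{|\nu|+\beta}{T}\sigma^2+\sigma^4\Big)\le C\,\frac{|\nu|+\beta^2}{T^2}.
\]
Inserting these bounds in $\E(\bar\theta-\theta)^2=\theta^2\E\xi^2-2\theta^2\E\xi r+\E(\theta r+b)^2$ proves \eqref{risk}.

For \eqref{kol} we may assume that $\beta/\sqrt T$ is small, so that $\tr A^2\asymp T$. Let $U=-\sqrt{\theta T/2}\,\xi$. Its variance is $1+O(\beta/\sqrt T)$ by \eqref{var}. It is a sum of independent terms with Lyapunov ratio at most $C\tr A^3/(\tr A^2)^{3/2}\le C\beta/\sqrt T$. The classical Berry-Ess\'een theorem gives
\[
\sup_u|\PP(U\le u)-\Phi(u)|\le C\beta/\sqrt T .
\]
Now $\sqrt{T/(2\theta)}(\bar\theta-\theta)=g(U)$, where $g$ is deterministic, continuous and strictly increasing on the half-line corresponding to $1+\epsilon>0$. By \eqref{expand},
\[
|g(u)-u|\le C(\beta+u^2)/\sqrt T\le C\qquad\text{for }|u|\le T^{1/4}.
\]
The decay of $\Phi'$ then yields $|\Phi(g(u))-\Phi(u)|\le C\beta/\sqrt T$ for these $u$. This proves the bound for $z$ between $g(-T^{1/4})$ and $g(T^{1/4})$. Monotonicity of the two distribution functions extends it to all $z$.
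\end{proof}

\section{The upper bounds: Proofs of Theorem~\ref{thmBE} and Proposition~\ref{known}}

For a grid as in \eqref{est}, write $\ell_j=t_j-t_{j-1}$. Let $Q$ be multiplication by $\mathbf 1_{[t_0,T]}$, let $\Pi$ be the orthogonal projection onto the span of the $\mathbf 1_{J_j}$, and let $P=Q-\Pi$. Then $S=\|PY\|^2$.

\begin{lem}\label{brown}
For every $t_0\in[0,T]$,
\[
\tr(QKQ)=\frac{\tau}{2\theta}+O(1),\qquad \|QKQ\|_{\HS}^2=\frac{\tau}{4\theta^3}+O(1).
\]
For every grid,
\[
\tr(PKP)=\frac{\tau}{2\theta}-\frac{n}{\theta^2}+O\Big(1+\sum_j\ell_j^{-1}\Big),\qquad
\|PKP\|_{\HS}^2=\frac{\tau}{4\theta^3}+O(n).
\]
\end{lem}

\begin{proof}
The first two formulas follow by direct integration. The kernel $e^{-\theta(t+s)}$ defines a positive operator of bounded trace, and
\[
\frac1{\ell_j}\int_{J_j^2}\frac{e^{-\theta|t-s|}}{2\theta}\dif t\dif s=\frac1{\theta^2}-\frac{1-e^{-\theta\ell_j}}{\theta^3\ell_j}.
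\]
Since $\tr(PKP)=\tr(QKQ)-\tr(\Pi K\Pi)$, the third formula follows. Finally, $\Pi$ has rank $n$, so
\[
0\le\|QKQ\|_{\HS}^2-\|PKP\|_{\HS}^2=\|\Pi KQ\|_{\HS}^2+\|PK\Pi\|_{\HS}^2\le2n\theta^{-4}.\qedhere
\]
\end{proof}

\begin{prop}\label{verify}
The estimates \eqref{three} hold uniformly in $\theta\in\Theta$ and $G\in\cG$ in the following cases.
\begin{enumerate}
\item $H<\frac12$, $S=\|PY\|^2$, $\tau=T-t_0$, $\nu=n$ and
\[
\beta=1+\sum_{j=1}^n\frac1{\ell_j}+\sum_{j=1}^n\Big(\frac{\ell_j}{t_{j-1}}\Big)^{2-2H}.
\]
\item $H\ge\frac12$, $S=\|Y\|^2$, $\tau=T$, $\nu=0$ and $\beta=\Lambda_T$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) We have $A=PKP+P\Delta P$. Put $\bar k_j=\ell_j^{-1}\int_{J_j}k^s\dif s$. For $t\in J_i$ and $s\in J_j$, the kernel of $P\Delta P$ is $\langle k^t-\bar k_i,k^s-\bar k_j\rangle_*$. Let $h=\sum_j\ell_j^{\alpha}t_{j-1}^{H-1}\mathbf 1_{J_j}$. By \eqref{key} and Lemma~\ref{ker2},
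\[
|(P\Delta P)(t,s)|\le Ch(t)h(s),\qquad \|h\|^2=\sum_j(\ell_j/t_{j-1})^{2-2H}\le\beta .
\]
Since $K$ is a nonnegative kernel of bounded operator norm, this implies
\begin{equation}\label{pert}
\Big|\int_0^T(P\Delta P)(t,t)\dif t\Big|+\|P\Delta P\|_{\HS}+|\langle K,P\Delta P\rangle_{\HS}|\le C\|h\|^2 .
\end{equation}
Now $\tr A=\int_0^T\E[(PY)_t^2]\dif t$, $\|A\|\le\theta^{-2}+\|P\Delta P\|_{\HS}$, and
\[
\tr A^2=\|PKP\|_{\HS}^2+2\langle K,P\Delta P\rangle_{\HS}+\|P\Delta P\|_{\HS}^2 .
\]
So \eqref{three} follows from \eqref{pert} and Lemma~\ref{brown}.

(2) Replace $P$ by the identity and $h$ by $w$. The same argument applies, by Proposition~\ref{cov} and the first part of Lemma~\ref{brown} with $t_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmBE}]
For the grid \eqref{cubic} we have $t_0\le1$, $n\le\sqrt T$, $t_{j-1}\asymp j^3$ and $\ell_j\asymp j^2$. If $H<\frac12$, then $2-2H>1$ and so $\beta\le C$. If $H\ge\frac12$, then $\beta=\Lambda_T$. In both cases the result is \eqref{kol}.
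\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thmMain}]
For $H\ge\frac12$, \eqref{risk} gives $D_T\le C\Lambda_T^2=Cd_T$. For $H\le\frac12$, the grid \eqref{geo} satisfies
\begin{equation}\label{rho}
\ell_j=\rho\,t_{j-1},\qquad \rho=(T/n)^{1/n}-1\asymp\frac{\log T}{n},\qquad \rho^{4-4H}\asymp\frac1n .
\end{equation}
Since $\rho\le1$ and $4-4H\ge2$,
\[
\sum_j\frac1{\ell_j}\le\frac{1+\rho}{n\rho^2}\le C,\qquad
\sum_j\Big(\frac{\ell_j}{t_{j-1}}\Big)^{2-2H}=n\rho^{2-2H}\asymp\sqrt n .
\]
Thus, for $H<\frac12$, we have $T-\tau=\nu=n$ and $\beta^2\le Cn$, and \eqref{risk} gives $D_T\le Cn\le Cd_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{known}]
Here constants may depend on $G$. By \eqref{psi1}, $\Psi_1(t,s)\le Ct^{H-3/2}s^{H-1/2}$ for $s\le t$. Hence $\Psi_1(t,s)=(ts)^{H-1}\psi_1(\log(t/s))$ with $|\psi_1(x)|\le Ce^{-|x|/2}$. Scaling gives $\langle p^t,p^s\rangle_*=(ts)^{-1/2}\tilde\psi(\log(t/s))$, where
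\[
\tilde\psi(x)=\frac{1}{c_H^{2}\Gamma(\alpha)^{2}}\int_{[0,1]^2}\big((1-u)(1-v)\big)^{\alpha-1}(uv)^{H-1}(\psi+\psi_1)\Big(x+\log\frac uv\Big)\dif u\dif v .
\]
This function is bounded, and it lies in $L^2(\R)$ by Minkowski's inequality. By \eqref{key} and Lemmas~\ref{ker1} and~\ref{ker2},
\[
\big|\Delta(t,s)-\theta^{-2}\langle p^t,p^s\rangle_*\big|\le C\big(t^{H-1}s^{-1/2}+t^{-1/2}s^{H-1}\big).
\]
Take $t_0=1$. It follows that
\[
\int_1^T\Delta(t,t)\dif t=\theta^{-2}\tilde\psi(0)\log T+O(1),\qquad \|Q\Delta Q\|_{\HS}^2\le C\log T .
\]
As in \eqref{pert}, $|\langle K,Q\Delta Q\rangle_{\HS}|\le C\log T$. By Lemma~\ref{brown}, \eqref{three} therefore holds for $S=\|QY\|^2$ with $\tau=T-1$, $\nu=-\tilde\psi(0)\log T$ and $\beta=\sqrt{\log T}$. The corresponding $\bar\theta$ is a statistic when $G$ is known, and \eqref{risk} completes the proof.
\end{proof}

\section{The lower bounds: Proofs of Theorems~\ref{thmMain} and~\ref{thmBar}}

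\subsection{The loss of information}

\begin{prop}\label{lower}
Let $H\in(0,1)$. There are constants $c_1,c,C>0$ with the following property. Let $0\le t_0<\dots<t_n\le T$ and $\rho\in(0,1]$ satisfy $\ell_j\ge\max(1,\rho t_{j-1})$ for all $j$. Then, for every $\lambda\in(0,c_1]$ and every estimator $\hat\theta$,
\begin{equation}\label{gain}
\sup_{\theta\in\Theta,\,G\in\cG}D_T(\hat\theta;\theta,G)\ge c\lambda n-C\lambda^2\rho^{4H-4}-C\Lambda_T .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: a family of noises in $\cG$.} Fix a nonnegative $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. The functions $\varphi_j(t)=\ell_j^{-1/2}\varphi((t-t_{j-1})/\ell_j)$ are orthonormal. Let $f=c_HI^{-\alpha}\varphi$, extended by zero to negative arguments. It is smooth, and for $x\ge2$ it is a constant multiple of $\int_0^1(x-u)^{-\alpha-1}\varphi(u)\dif u$. Hence $|f(x)|\le C(1+x)^{H-3/2}$ for $x\ge0$. Put
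\[
f_j(t)=c_HI^{-\alpha}\varphi_j(t)=\ell_j^{H-1}f\big((t-t_{j-1})/\ell_j\big).
\]
Then $f_j(t)=0$ for $t\le t_{j-1}$, and $f_j(t)^2\le C\ell_j(\ell_j+t-t_{j-1})^{2H-3}$ for $t>t_{j-1}$. In the latter case, $\ell_j+t-t_{j-1}\ge\max(\rho t,|t-s|)$ for all $s\in J_j$. Therefore, for every $t>0$,
\begin{equation}\label{square}
\sum_{j=1}^nf_j(t)^2\le C\int_\R\max(\rho t,|t-s|)^{2H-3}\dif s\le C(\rho t)^{2H-2}.
\end{equation}
Let $\zeta_1,\dots,\zeta_n$ be independent standard normal variables, independent of $W$, and define
\[
G^v=B^H+\sqrt v\sum_{j=1}^n\zeta_jI^1f_j .
\]
This noise has $\Psi(t,s)=v\sum_jf_j(t)f_j(s)$. By \eqref{square} and the Cauchy-Schwarz inequality, $G^v\in\cG$ for $0\le v\le v_*:=c_0\rho^{2-2H}$, where $c_0\in(0,1]$ depends only on $H$ and $M$.

\emph{Step 2: the Fisher information.} Put $Z=c_H^{-1}I^\alpha B^1$ and $V=W+\sqrt v\sum_j\zeta_jI^1\varphi_j$ on $[0,T]$. These processes are independent. By \eqref{Yeq} and \eqref{white}, $N=Y-Z$ satisfies
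\[
\mathrm{d}N_t=-\theta Y_t\dif t+\mathrm{d}V_t,\qquad Y=N+Z,\qquad N_0=0 .
\]
The pair $(N,Z)$ determines $X$, so it suffices to prove \eqref{gain} for estimators based on $(N,Z)$.

The law of $V$ differs from Wiener measure only in that the $n$ coordinates
\[
\eta_j=\int_0^T\varphi_j\dif V=\int_0^T\varphi_j\dif N+\theta\langle\varphi_j,Y\rangle
\]
have variance $1+v$. Apply Girsanov's theorem conditionally on $Z$. With respect to the product of Wiener measure and the law of $Z$, the pair $(N,Z)$ has a density $L=L_{\theta,v}$ given by
\[
\log L=-\theta\int_0^TY\dif N-\frac{\theta^2}{2}\int_0^TY_t^2\dif t-\frac n2\log(1+v)+\frac{v}{2(1+v)}\sum_j\eta_j^2 .
\]
This is a linear combination of finitely many statistics, with coefficients smooth in $(\theta,v)$. Under each parameter value the statistics lie in the Wiener chaoses of order at most two, so they have some finite exponential moments. We may therefore differentiate under the integral sign. In particular, for $\partial=\partial_\theta+\lambda\partial_v$,
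\[
\E\,\partial\log L=0,\qquad \E(\partial\log L)^2=-\E\,\partial^2\log L .
\]

Since $Y_t$ is the sum of $\int_0^te^{-\theta(t-s)}\dif V_s$ and a functional of $Z$, we have $\E[\eta_jY_t]=(1+v)(e_\theta*\varphi_j)(t)$. Using also Proposition~\ref{cov}, we find
\begin{align*}
-\E\,\partial_\theta^2\log L&=\E\|Y\|^2-\frac{v}{1+v}\sum_j\E\langle\varphi_j,Y\rangle^2\le\frac{T}{2\theta}+C\Lambda_T,\\
-\E\,\partial_\theta\partial_v\log L&=-\frac1{1+v}\sum_j\langle\varphi_j,e_\theta*\varphi_j\rangle,\\
-\E\,\partial_v^2\log L&=\frac{n}{2(1+v)^2}.
\end{align*}
The function $F(y)=\int\varphi(x)\varphi(x+y)\dif x$ is nonnegative, and $F\ge\frac12$ on some interval $[0,y_0]$. As $\ell_j\ge1$,
\[
\langle\varphi_j,e_\theta*\varphi_j\rangle=\int_0^\infty e^{-\theta u}F(u/\ell_j)\dif u\ge\frac12\int_0^{y_0}e^{-\theta_+u}\dif u=:c_1 .
\]
For $v\le v_*\le1$ and $\lambda\le c_1$ we conclude that
\begin{equation}\label{info}
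\E(\partial\log L)^2\le\frac{T}{2\theta}+C\Lambda_T-c_1\lambda n+\frac{\lambda^2n}{2}
\le\frac{T}{2\theta}+C\Lambda_T-\frac{c_1\lambda n}{2}.
\end{equation}

\emph{Step 3: the van Trees argument.} We may assume that $\hat\theta$ takes values in $\Theta$. Give $(\theta,v)\in\Theta\times[0,v_*]$ the prior density
\[
\gamma(\theta,v)=\frac{4}{|\Theta|v_*}\sin^2\frac{\pi(\theta-\theta_-)}{|\Theta|}\,\sin^2\frac{\pi v}{v_*},
\]
and let $\bar\E$ denote expectation over both parameter and data. Then $\bar\E(\partial\log\gamma)^2=4\pi^2(|\Theta|^{-2}+\lambda^2v_*^{-2})$. Since $\gamma$ vanishes on the boundary, integration by parts gives $\bar\E[(\hat\theta-\theta)\,\partial\log(\gamma L)]=1$. By the Cauchy-Schwarz inequality and $\E\,\partial\log L=0$,
\[
1\le\bar\E\frac{(\hat\theta-\theta)^2}{2\theta}\cdot\bar\E\Big[2\theta\big((\partial\log L)^2+(\partial\log\gamma)^2\big)\Big].
\]
By \eqref{info}, the last factor is at most $T-g$, where $g$ is the right-hand side of \eqref{gain} with suitable constants. Hence $T-g>0$, and the supremum in \eqref{gain} is at least $T^2/(T-g)-T\ge g$.
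\end{proof}

\subsection{The loss of identifiability}

\begin{proof}[Proof of Theorem~\ref{thmBar}]
We show that a slowly converging time-dependent drift can be absorbed into the noise. Let $\chi:[0,\infty)\to[0,1]$ be continuous, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Let $\theta_0$ be the midpoint of $\Theta$, and let $\delta_i=\kappa2^{i(2H-2)}$ for $i\ge0$, where $\kappa\in(0,1]$. For a sequence of signs $\omega=(\omega_i)_{i\ge0}$, put
\[
\vartheta_\omega(t)=\theta_0+\sum_i\omega_i\delta_i\chi(2^{-i}t),\qquad
\theta_\omega=\theta_0+\sum_i\omega_i\delta_i,\qquad a(t)=\theta_\omega-\vartheta_\omega(t).
\]
If $\kappa$ is small, then $\vartheta_\omega(t)$ and $\theta_\omega$ lie in $\Theta$. Moreover
\[
|a(t)|\le\sum_{i:\,2^{i+1}>t}\delta_i\le C\kappa(1+t)^{2H-2}.
\]
Let $X^\omega$ solve $\mathrm{d}X^\omega_t=-\vartheta_\omega(t)X^\omega_t\dif t+\mathrm{d}B^H_t$ with $X^\omega_0=0$. Then $X^\omega$ solves \eqref{ou} with the constant drift $\theta_\omega$ and the centered Gaussian noise
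\[
G^\omega_t=B^H_t+\int_0^ta(s)X^\omega_s\dif s .
\]

We check that $G^\omega\in\cG$. Since $H>\frac12$ and $\vartheta_\omega\ge\theta_-$, the covariance formula for Wiener integrals with respect to $B^H$ gives $\E(X^\omega_s)^2\le C$ and
\[
0\le q(t,s):=\frac{\partial}{\partial t}\E[B^H_tX^\omega_s]
=H(2H-1)\int_0^se^{-\int_u^s\vartheta_\omega}|t-u|^{2H-2}\dif u\le C(1+|t-s|)^{2H-2}.
\]
The function $\Psi$ of $G^\omega$ is
\[
\Psi(t,s)=a(s)q(t,s)+a(t)q(s,t)+a(t)a(s)\E[X^\omega_tX^\omega_s].
\]
Each of the products $(1+s)(1+|t-s|)$, $(1+t)(1+|t-s|)$ and $(1+t)(1+s)$ is at least $\max(t,s)\ge\sqrt{ts}$. Hence $|\Psi(t,s)|\le C\kappa(ts)^{H-1}$, and $G^\omega\in\cG$ for all $\omega$ once $\kappa$ is small.

Given $T\ge1$, let $i$ be the least integer with $2^i\ge T$. Then $\delta_i\ge cT^{2H-2}$ with $c=\kappa/2$. Reversing the sign $\omega_i$ leaves $X^\omega$ unchanged on $[0,T]$ and moves $\theta_\omega$ by $2\delta_i$. This proves (1).

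Every real number is at distance at least $\delta_i$ from one of these two drifts. If $\mathrm{d}\omega$ denotes the law of independent fair signs, it follows that
\[
\int\PP\big(|\hat\theta_T(X^\omega)-\theta_\omega|\ge cT^{2H-2}\big)\dif\omega\ge\tfrac12\qquad\text{for all }T\ge1 .
\]
By the reverse Fatou lemma along integer $T$, the upper limit of the integrand is at least $\frac12$ for some $\omega$. This proves (2).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thmMain}]
Let first $H\le\frac12$. By \eqref{rho}, the grid \eqref{geo} has $\ell_j=\rho t_{j-1}\ge\rho n\ge1$ and $\rho^{4H-4}\asymp n$. Proposition~\ref{lower} gives the lower bound
\[
(c\lambda-C\lambda^2)n-C\log T .
\]
Take $\lambda$ to be a small constant. Since $n\asymp d_T\ge(\log T)^{4/3}$, this is at least a constant times $d_T$.

Next let $\frac12<H\le\frac34$. Apply Proposition~\ref{lower} with $t_j=j$, $n=\lfloor T\rfloor$, $\rho=1/T$ and $\lambda=\lambda_0T^{4H-3}$. The lower bound becomes
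\[
(c\lambda_0-C\lambda_0^2)T^{4H-2}-CT^{2H-1},
\]
which is at least a constant times $d_T$ if $\lambda_0$ is a small constant.

Finally let $H>\frac34$. Under one of the two pairs in Theorem~\ref{thmBar}(1), any estimator has mean square error at least $c^2T^{4H-4}$. So the supremum of $D_T$ is at least $c^2T^{4H-2}/(2\theta_+)-T$, and $T=o(d_T)$.
\end{proof}

\section{Appendix}

This section contains the two kernel estimates used above.

\begin{lem}\label{ker1}
For $H\in(0,1)$ and $t>0$ we have $\mu(|k^t|)\le Cw(t)$. The map $t\mapsto k^t$ is continuous from $(0,\infty)$ to $L^1(u^{H-1}\mathrm{d}u)$.
\end{lem}

\begin{proof}
From the definition of $k$,
\[
\Gamma(1+\alpha)k(u)=u^\alpha e^{-\theta u}+\theta\int_0^ue^{-\theta v}\big(u^\alpha-(u-v)^\alpha\big)\dif v .
\]
For $u\le1$ this is $O(u^\alpha)$. For $u\ge1$, we have $|u^\alpha-(u-v)^\alpha|\le Cvu^{\alpha-1}$ when $v\le u/2$, and the remaining terms are exponentially small. Thus $|k(u)|\le Cu^\alpha/(1+u)$.

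For $t\le1$ it follows that $\mu(|k^t|)\le Ct^{\alpha+H}\le C$. For $t\ge1$, splitting the integral at $t/2$ gives
\[
\mu(|k^t|)\le Ct^{-1/2}+Ct^{H-1}\int_0^t|k(u)|\dif u .
\]
The last integral is $O(t^\alpha)$ if $\alpha>0$ and $O(1)$ if $\alpha<0$. It is also $O(1)$ if $\alpha=0$, because then $k=e_\theta$. This proves the bound.

For continuity at $t$, split again at $t/2$. On $(0,t/2)$ use the continuity of $k$ away from $0$. On $(t/2,\infty)$ the weight is bounded, and translations are continuous in $L^1_{\mathrm{loc}}$.
\end{proof}

\begin{lem}\label{ker2}
Let $H<\frac12$ and $0<s<t$. Then $\mu(p^t)=\pi^{-1/2}\Gamma(H)t^{-1/2}$ and
\[
\mu(|k^t-k^s|)\le C(t-s)^\alpha s^{H-1},\qquad \mu(|k^t-\theta^{-1}p^t|)\le Ct^{H-1}.
\]
\end{lem}

\begin{proof}
The value of $\mu(p^t)$ is a Beta integral. For $r,h>0$ we have $p^{r+h}\le p^r$ on $(0,r)$, so
\begin{align}
\mu(|p^{r+h}-p^r|)&=\mu(p^r)-\mu(p^{r+h})+2\int_r^{r+h}p^{r+h}(u)u^{H-1}\dif u\notag\\
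&\le Cr^{-1/2}\min(1,h/r)+Ch^\alpha r^{H-1}\le Ch^\alpha r^{H-1}.\label{pdiff}
\end{align}
We also use the bound $\int_0^se^{-cv}(s-v)^{H-1}\dif v\le Cs^{H-1}$, obtained by splitting at $s/2$.

Since $\alpha>0$, we have $k^t=\int_0^te^{-\theta v}p^{t-v}\dif v$. With $h=t-s$, \eqref{pdiff} gives
\begin{align*}
\mu(|k^t-k^s|)&\le Ch^\alpha\int_0^se^{-\theta v}(s-v)^{H-1}\dif v+C\int_s^te^{-\theta v}(t-v)^{-1/2}\dif v\\
&\le Ch^\alpha s^{H-1}+Ce^{-\theta s}\min(1,h^{1/2})\le Ch^\alpha s^{H-1}.
\end{align*}
Finally, $k^t-\theta^{-1}p^t=\int_0^te^{-\theta v}(p^{t-v}-p^t)\dif v-\theta^{-1}e^{-\theta t}p^t$. By \eqref{pdiff} again,
\[
\mu(|k^t-\theta^{-1}p^t|)\le C\int_0^te^{-\theta v}v^\alpha(t-v)^{H-1}\dif v+Ce^{-\theta t}t^{-1/2}\le Ct^{H-1}.\qedhere
\]
\end{proof}

\end{document}
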